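# Optimal Liquidation above a Minimum Price with Finitely Many Trading Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aksu, Popier and Sezer study a liquidation problem in which trading pauses whenever the price is below a given level. This rule switches infinitely often. They introduce a version with a restart buffer $b$ and at most $n$ trading intervals, and ask whether it approximates the original problem as $b\to0$ and $n\to\infty$. We determine how well any strategy with $n$ intervals can do. We allow every power execution cost. The market volume is bounded above and away from zero and satisfies their balance condition, and the price is a continuous local martingale whose log-volatility satisfies a moment condition. We prove that the least excess cost is $(G_0+o(1))/n$, where $G$ solves a backward stochastic differential equation (BSDE) with a square root driver run on a local time clock. We also prove that the buffered values converge to the original value when $nb\to\infty$, and we identify their limit when $nb$ tends to a finite number. In the Brownian model, and in the Heston model under the Feller condition with imperfect correlation, $G_0$ is positive and the condition $nb\to\infty$ cannot be dropped. In these models no constant buffer attains the optimal rate. The best one has excess cost of order $\sqrt{\log n}/n$ in the first and $(\log n)/n$ in the second.

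## 1 Introduction

An investor who closes a position over $[0,T]$ may refuse to trade at low prices. Aksu, Popier and Sezer [1] add such conditions to the Almgren–Chriss model [2], using the singular BSDE approach of [3, 9]. In their third example, trading is allowed while the random part $\bar S$ of the price is at least $\ell$. It cannot restart after time $H=T-\delta$, and the position must be closed if $\bar S$ stays above $\ell$ on $[H,T]$. Let $v$ be the optimal cost of a unit position.

A diffusion that reaches $\ell$ crosses it infinitely often, so this rule cannot be followed literally. The fourth example of [1] therefore restarts trading only at $\ell+b$. Its value is computed through problems with at most $n$ trading intervals, whose values we denote by $u_{n,b}$. The limit $n\to\infty$ with $b$ fixed is treated in [1, Subsection 4.4]. Whether $u_{n,b}$ approaches $v$ when also $b\to0$ is left open in [1, Remark 7]. To our knowledge no rate or lower bound has been available for this or any other finite trading approximation of the problem.

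Section 2 gives the model and its two assumptions, one on volume and permanent impact and one on volatility. They cover the two price models of [1], Brownian motion and the Heston model. In the latter we assume the Feller condition and a correlation in $(-1,1)$. We define $v_n$, the least cost over *all* strategies with at most $n$ trading intervals up to time $H$, and $v_{n,b}$, the least cost when a constant buffer $b$ chooses these intervals. Both keep the original liquidation constraint. In $u_{n,b}$, by contrast, an investor who is not trading at time $H$ is released from it.

Section 3 reduces the excess cost to a weighted amount of missed trading time. It also solves the equation
$$G_t=2\,\mathbb E\Big[\int_t^H\sqrt{G_s}\,dA_s\,\Big|\,\mathcal F_t\Big],$$
where $A$ is a weighted local time of the price at $\ell$. Section 4 proves our main result (Proposition 4.1):
$$\lim_{n\to\infty}n(v_n-v)=G_0 .$$
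The lower bound holds for every choice of stopping times. It is attained asymptotically by buffers that adapt to the state and to the remaining budget, together with a small reserve of intervals.

Section 5 treats constant buffers. Proposition 5.1 answers the question of [1]. Convergence holds if $nb\to\infty$. If $nb\to\lambda<\infty$, the limit is the value of the problem stopped when the local time exceeds $2\lambda$. In both price models this differs from $v$ when the permanent impact is small. Proposition 5.2 shows that $\inf_bv_{n,b}-v$ has order $\sqrt{\log n}/n$ in the Brownian model, with an exact constant, and order $(\log n)/n$ in the Heston model. Since $G_0>0$ in both, the buffer rule of [1] can be improved by exactly these logarithmic factors.

The closest earlier results concern hedging and tracking. Fukasawa [7] proves sharp asymptotic lower bounds in terms of the *expected* number of trades. Gobet and Landon [8] and Cai, Rosenbaum and Tankov [5] obtain pathwise bounds, and we follow [5] in passing from a bound in probability to a bound in expectation. A fixed maximal number of interventions is treated as a multiple stopping problem by Martini and Patry [10] and by Rabi, Moustakides and Baras [11]. The latter find that level-triggered sampling performs badly under such a constraint. The relation between buffers and local time is Lévy's downcrossing theorem [12, Chapter VI], and Carr and Jarrow [6] use local time to analyze trading at a threshold.

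In our problem the budget is spent only on a random set of measure zero and must be respected on every path. The multiplier of the constraint is then a martingale rather than a number, and this is what produces the BSDE.

## 2 Definitions

The filtration satisfies the usual conditions, $\mathcal F_0$ is trivial, and $W$ is a Brownian motion in this filtration. Fix Hölder conjugates $p,\widehat p>1$ and $0<\delta<T$, and set $H=T-\delta$. The constant $K\ge0$ measures permanent impact; it is $k/\widehat p$ in [1]. The market volume is $\mathrm{Vol}$, and $a=(\widehat p-1)\mathrm{Vol}$. The distance to the minimum price is
$$X_t=\bar S_t-\ell=X_0+\int_0^t\sigma_s\,dW_s,\qquad X_0\in\mathbb R .$$
Its local time $L$ at zero is normalized by $dX^+=\mathbf 1_{\{X>0\}}dX+\frac12dL$.

Let $\mathcal H$ be the class of continuous semimartingales on $[0,T]$ whose quadratic variation, and the total variation of whose drift, have moments of all orders. The following two assumptions hold throughout.

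**Assumption 1.** The process $a$ is adapted and càdlàg, $0<\underline a\le a\le\overline a$ for constants $\underline a,\overline a$, and $(p-1)K^{p-1}\overline a\,T<1$.

**Assumption 2.** $\sigma>0$ and $\log\sigma\in\mathcal H$.

The last inequality in Assumption 1 is the balance condition of [1]. Some results concern the following two models, in which $a$ is still any process satisfying Assumption 1.

**(B)** $\sigma$ is constant.

**(SV)** $\sigma=\sqrt\nu$ and $d\nu=\alpha(\theta-\nu)dt+c\sqrt\nu\,dW^{(2)}$. Here $\alpha,\theta,c,\nu_0>0$, $2\alpha\theta>c^2$, and the Brownian motions $W,W^{(2)}$ have correlation $\rho\in(-1,1)$.

To check Assumption 2 in (SV), put $\Xi_t=\int_0^t\nu_s^{-1}ds$. Itô's formula gives
$$\log(\nu_t/\nu_0)=(\alpha\theta-c^2/2)\,\Xi_t-\alpha t+c\int_0^t\nu_s^{-1/2}dW^{(2)}_s. \tag{1}$$
Stop when $\Xi$ reaches a level $m$. Since $\sup\nu$ has all moments, the Burkholder–Davis–Gundy (BDG) inequality gives $\|\Xi_T\wedge m\|_q\le C_q(1+\|\Xi_T\wedge m\|_q^{1/2})$. So $\Xi_T$ has all moments, and $\log\sigma\in\mathcal H$ by (1). Here and below, $C$ denotes a finite constant that may change from line to line.

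For $t_0\le T$ and a progressively measurable $J$ with values in $\{0,1\}$, consider the BSDE with *data* $(J,\zeta)$:
$$dY_t=J_ta_t|Y_t|^p\,dt+dM_t,\qquad Y_{t_0}=\zeta, \tag{2}$$
where $M$ is a martingale. Put $z_t=-K\big(1-(p-1)K^{p-1}\overline a(T-t)\big)^{-1/(p-1)}$. We use [1, Proposition 3.1 and its proof] in the following form: *if $\zeta$ is bounded, $\mathcal F_{t_0}$-measurable and at least $z_{t_0}$, then (2) has a unique bounded solution, and $z_t\le Y_t\le\|\zeta^+\|_\infty$.*

Let $h(y,y')=(|y'|^p-|y|^p)/(y'-y)$, extended continuously to the diagonal. If $Y,Y'$ have data $(J,\zeta)$ and $(J',\zeta')$, integration by parts gives
$$\Gamma'_t(Y'_t-Y_t)=\mathbb E\Big[\Gamma'_{t_0}(\zeta'-\zeta)+\int_t^{t_0}\Gamma'_s(J_s-J'_s)a_s|Y_s|^pds\,\Big|\,\mathcal F_t\Big], \tag{3}$$
where $\Gamma'_t=\exp\big(-\int_0^tJ'a\,h(Y,Y')\,ds\big)$. The same identity holds between stopping times. For uniformly bounded terminal values, $C^{-1}\le\Gamma'\le C$. For $s\ge t$, the bound $\Gamma'_s/\Gamma'_t\le\exp(p\overline aT|z_0|^{p-1})$ holds however large the terminal values are.

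Let $\tau^*=\inf\{t\ge H:X_t<0\}$ and $\boldsymbol S=\{\tau^*\ge T\}$. Put $I_t=\mathbf 1_{\{X_t\ge0\}}$ for $t\le H$, and $I_t=\mathbf 1_{\{t<\tau^*\}}$ for $t>H$. Let $Y^{(m)}$ solve (2) on $[0,T]$ with data $(I,\,m\mathbf 1_{\boldsymbol S}-K\mathbf 1_{\boldsymbol S^c})$. It increases with $m$, and on $\boldsymbol S^c$ it equals $-K$ from $\tau^*$ on. Comparison up to $\tau^*\wedge T$ with the solution of $y'=\underline a\,y^p$, $y_T=m$, gives
$$Y^{(m)}_t\le\big((p-1)\underline a(T-t)\big)^{-1/(p-1)},\qquad H\le t<T. \tag{4}$$
Hence $\xi=\lim_mY^{(m)}_H$ is bounded, $\xi\ge z_H$, and $\xi=-K$ on $\{X_H\le0\}$.

As in [1, Subsections 3.3 and 4.3], $\xi$ is the cost factor of the final period, and the liquidation problem takes the form
$$\inf_Q\ \mathbb E\Big[\int_0^H\frac{|Q'_t|^{\widehat p}}{\mathrm{Vol}_t^{\widehat p-1}}\,dt+\xi|Q_H|^{\widehat p}\Big]. \tag{5}$$
Here $Q$ is adapted and absolutely continuous, $Q_0$ is given, the running cost is integrable, and $Q'=0$ on $\{J=0\}$. The original problem has $J=I$.

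From now on $Y^J$ denotes the solution of (2) on $[0,H]$ with data $(J,\xi)$. We write $Y=Y^I$ and $v=Y_0$.

### 2.1 Finitely many trading intervals

For a stopping time $\tau$ with values in $[0,H]\cup\{\infty\}$, put $\widehat\tau=\inf\{t\ge\tau:X_t<0\}$.

**Definition 2.1.** A *schedule with at most $n$ intervals* is the indicator $J$, on $[0,H]$, of $\bigcup_{j\le n}[\tau_j,\widehat\tau_j)$ for such stopping times $\tau_1,\dots,\tau_n$. The set of these schedules is $\mathcal J_n$. We write $N_t=\#\{j:\tau_j\le t\}$ and
$$v_n=\inf_{J\in\mathcal J_n}Y^J_0 .$$

Ending an interval before $\widehat\tau_j$ brings no gain, because $Q'=0$ is always allowed. The final interval, which starts at $H$, is not counted; counting it would shift $n$ by one. Intervals may overlap, so $J\vee J'\in\mathcal J_{n+n'}$ for $J\in\mathcal J_n$ and $J'\in\mathcal J_{n'}$.

Every schedule satisfies $J\le I$. Tanaka's formula for $X^-$ on each interval gives
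$$\int_0^HJ_t\,dL_t=0. \tag{6}$$

Let $b$ be a right-continuous adapted step process that is bounded away from zero. The *buffer rule* takes $\tau_1=0$ if $X_0>0$, and $\tau_1=\inf\{t\le H:X_t\ge b_t\}$ otherwise. It continues with
$$\tau_{j+1}=\inf\{t\in[\widehat\tau_j,H]:X_t\ge b_t\}.$$
Let $J^{n,b}$ consist of its first $n$ intervals, for $n\le\infty$.

For constant $b$, put $v_{n,b}=Y_0^{J^{n,b}}$, and let $u_{n,b}$ be the initial value of (2) with data
$$\big(J^{n,b},\ J_H^{n,b}\xi-(1-J_H^{n,b})K\big).$$
In the Markovian setting, $u_{n,b}$ is the function $u_{i,n}$ of [1, Subsection 4.4] at the initial state, with $i=\mathbf 1_{\{X_0>0\}}$. Other starting times are covered by shifting time.

## 3 BSDE Analysis

Outside the Markovian case, the verification result of [1] requires $p=2$. Schedules need not be Markovian, so we first record a direct argument for every $p$.

**Lemma 1.** *The value of (5) is $|Q_0|^{\widehat p}Y^J_0$.*

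*Proof.* The process $Y^J|Q|^{\widehat p}+\int_0^\cdot|Q'|^{\widehat p}\mathrm{Vol}^{1-\widehat p}dt$ has no drift on $\{J=0\}$. On $\{J=1\}$ its drift is
$$(\widehat p-1)\mathrm{Vol}\,|Y^J|^p|Q|^{\widehat p}+\widehat p\,Y^J|Q|^{\widehat p-1}\mathrm{sgn}(Q)Q'+|Q'|^{\widehat p}\mathrm{Vol}^{1-\widehat p}.$$
By Young's inequality this is nonnegative, and it vanishes for the bounded control $Q'=-J\,\mathrm{Vol}\,|Y^J|^{p-1}\mathrm{sgn}(Y^J)Q$. Since $\mathrm{Vol}$ is bounded, $\sup|Q|^{\widehat p}$ is integrable. The process is therefore a submartingale, and a martingale for this control. ∎

### 3.1 Reduction to missed trading time

Define
$$\Gamma_t=\exp\Big(-p\int_0^tIa|Y|^{p-1}\mathrm{sgn}(Y)\,ds\Big),\qquad w=\Gamma a|Y|^p,$$
$$f=\frac{\sqrt w}{2\sigma},\qquad A_t=\int_0^tf\,dL,\qquad\mathcal D(J)=\int_0^Hw\,(I-J)\,dt. \tag{7}$$
The weight $w$ is bounded, nonnegative, adapted and càdlàg.

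**Lemma 2.** *For every progressively measurable $\{0,1\}$-valued $J\le I$,*
$$Y^J_0-v=\mathbb E[\kappa(J)\mathcal D(J)],$$
*where $C^{-1}\le\kappa(J)\le C$ and $C$ does not depend on $J$. If $\mathbb E\mathcal D(J^n)\to0$, then $\kappa(J^n)\to1$ in probability.*

*Proof.* Apply (3) with $Y'=Y^J$. Let $\kappa(J)$ be the average of $\Gamma'/\Gamma$ with respect to $w(I-J)dt$, and $1$ if this measure vanishes. This gives the first assertion.

Also by (3), $0\le Y^J_t-Y_t\le C\,\mathbb E[\mathcal D(J)|\mathcal F_t]$. By Doob's inequality, $Y^{J^n}\to Y$ uniformly in probability. Hölder's inequality gives
$$\sup_t\big|\log(\Gamma'_t/\Gamma_t)\big|\le\overline a\int_0^H|h(Y,Y^{J^n})-h(Y,Y)|\,dt+C\,\mathcal D(J^n)^{1/\widehat p},$$
and both terms tend to zero in probability. ∎

### 3.2 A BSDE with a square root driver

We call a nonnegative adapted càdlàg process $G$ with $G_0<\infty$ a *positive solution* if
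$$G_t=2\,\mathbb E\Big[\int_t^H\sqrt{G_s}\,dA_s\,\Big|\,\mathcal F_t\Big],\qquad G>0\quad dA\otimes d\mathbb P\text{-a.e.} \tag{8}$$
The positivity requirement matters, because $G=0$ always solves the equation.

**Proposition 3.1.** *Let $A$ be continuous, adapted and nondecreasing, with $A_0=0$ and $\mathbb EA_H^3<\infty$. Then (8) has a positive solution. Every positive solution satisfies*
$$G_0=\min_r\ \mathbb E\int_0^H\frac{dA}{r}=\sup_\Lambda\Big(2\,\mathbb E\int_0^H\sqrt\Lambda\,dA-\Lambda_0\Big)\ \ge\ \mathbb EA_H^2. \tag{9}$$
*The minimum is over optional $r\ge0$ with $\int_0^Hr\,dA\le1$ a.s. The supremum is over nonnegative martingales.*

The existence proof is the monotone iteration used for sublinear elliptic equations; see Brezis and Kamin [4].

*Proof. Existence.* Let $\mathcal TG$ be the right side of the equation in (8), and put $G^0_t=\mathbb E[(A_H-A_t)^2|\mathcal F_t]$. We have $(A_H-A_t)^2=2\int_t^H(A_H-A_s)dA_s$ and $\mathbb E[A_H-A_s|\mathcal F_s]\le\sqrt{G^0_s}$. Optional projection therefore gives
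$$G^0\le\mathcal TG^0,\qquad \mathbb E\int_0^H\mathbf 1_{\{G^0_s=0\}}(A_H-A_s)\,dA_s=0.$$
Since $A_H>A_s$ for $dA$-almost every $s$, we get $G^0>0$ almost everywhere for $dA\otimes d\mathbb P$.

The processes $G^{j+1}=\mathcal TG^j$ form an increasing sequence of nonnegative supermartingales. With $\eta_x=\inf\{t:A_t\ge x\}\wedge H$, a change of variable and the Cauchy–Schwarz inequality give
$$G^j_0\le G_0^{j+1}=2\int_0^\infty\mathbb E\Big[\sqrt{G^j_{\eta_x}};\,A_H>x\Big]dx\le2\sqrt{G^j_0}\int_0^\infty\mathbb P(A_H>x)^{1/2}dx .$$
The last integral is finite, so $G^j_0$ is bounded. An increasing limit of càdlàg supermartingales with bounded initial values is càdlàg. By monotone convergence, the limit is a positive solution with $G_0\ge\mathbb EA_H^2$.

Now let $G$ be any positive solution. It is of class (D), and $dG=-2\sqrt G\,dA+dM$ for a martingale $M$. Denote the infimum in (9) by $P$ and the supremum by $D$.

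*Proof that $D\le P$.* We have $2\sqrt\Lambda\le1/r+\Lambda r$, and $\mathbb E\int\Lambda r\,dA=\mathbb E[\Lambda_H\int r\,dA]\le\Lambda_0$.

*Proof that $P\le G_0$.* Let $\vartheta_j=\inf\{t:G_t\le1/j\}\wedge H$ and $\vartheta=\lim\vartheta_j$. The nonnegative supermartingale $G$ vanishes on $[\vartheta,H]$, so $A$ is constant there. On $[0,\vartheta)$ put
$$R=\exp\Big(-\int_0^\cdot\frac{dA}{\sqrt G}\Big),\qquad r=\frac R{\sqrt G}, \tag{10}$$
and let $r=0$ afterwards. Since $r\,dA=-dR$, this $r$ is admissible. Up to each $\vartheta_j$,
$$d(G/R)=-dA/r+dM/R .$$
Thus $G/R+\int dA/r$, stopped at $\vartheta_j$, is a nonnegative local martingale. Letting $j\to\infty$ gives $\mathbb E\int_0^HdA/r\le G_0$.

*Proof that $G_0\le D$.* For $\varepsilon>0$ put
$$R^\varepsilon=\exp\Big(-\int_0^\cdot\frac{\sqrt G}{G+\varepsilon}\,dA\Big),\qquad\Lambda=\frac{G+\varepsilon}{(R^\varepsilon)^2}.$$
Then
$$d\Lambda=\frac{dM}{(R^\varepsilon)^2},\qquad d\,\frac{G+\varepsilon}{R^\varepsilon}=-\frac{\sqrt G}{R^\varepsilon}\,dA+\frac{dM}{R^\varepsilon}.$$
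Up to $\eta_x$ the process $1/R^\varepsilon$ is bounded. Both stopped local martingales are therefore of class (D), hence martingales. We have $\sqrt G/R^\varepsilon\le\sqrt\Lambda$ and $(G+\varepsilon)/R^\varepsilon=\sqrt{(G+\varepsilon)\Lambda}$, so
$$G_0+\varepsilon\le\mathbb E\int_0^{\eta_x}\sqrt\Lambda\,dA+\sqrt{(\mathbb EG_{\eta_x}+\varepsilon)(G_0+\varepsilon)} .$$
Using $\Lambda_{\cdot\wedge\eta_x}$ in the supremum gives
$$D\ge G_0+\varepsilon-2\sqrt{(\mathbb EG_{\eta_x}+\varepsilon)(G_0+\varepsilon)}.$$
By (8), $\mathbb EG_{\eta_x}\to0$ as $x\to\infty$. Finally let $\varepsilon\to0$. ∎

## 4 Analysis of General Schedules

The goal of this section is the following result.

**Proposition 4.1.** *Suppose Assumptions 1 and 2 hold, and let $A$ be given by (7). Then (8) has a positive solution $G$, and*
$$\lim_{n\to\infty}n(v_n-v)=G_0 .$$
*In models (B) and (SV), $G_0>0$.*

The proof is given at the end of the section. Lemmas 3–7 hold for any bounded, nonnegative, adapted càdlàg weight $w$, with $f$, $A$ and $\mathcal D$ defined by (7).

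We begin with moment bounds for $Z=\arctan(X/\sigma)$, which has the same sign as $X$. Let $U(b)$ be the number of intervals of the buffer rule applied to $Z$ in place of $X$. Put $\mathcal O(b)=\int_0^H\mathbf 1_{\{0\le Z\le b\}}dt$.

**Lemma 3.** *For $q\ge1$ and $0<b\le1$,*
$$\Big\|\int_0^H\sigma^{-1}dL\Big\|_q<\infty,\qquad\|\mathcal O(b)\|_q\le C_qb,\qquad\|U(b)\|_q\le C_q/b .$$
*In particular, Proposition 3.1 applies to $A$.*

*Proof.* Put $\widetilde X=X/\sigma$ and $V=-\log\sigma+\frac12\langle\log\sigma\rangle\in\mathcal H$. Then
$$d\widetilde X=dW+\widetilde X\,dV+d\langle W,V\rangle,\qquad dZ=\frac{d\widetilde X}{1+\widetilde X^2}-\frac{\widetilde X\,d\langle\widetilde X\rangle}{(1+\widetilde X^2)^2}.$$
In $dZ$, the coefficients of $dW$, $dV$, $dt$, $d\langle W,V\rangle$ and $d\langle V\rangle$ are bounded. Hence $Z\in\mathcal H$.

By Tanaka's formula and BDG, the local times of $Z$ are bounded in $L^q$ uniformly in the level. Applying Itô's formula to $Z^+=\arctan(X^+/\sigma)$ shows that the local time at zero is $\int\sigma^{-1}dL$. This proves the first bound.

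On $\{0\le Z\le b\}$ we have $0\le\widetilde X\le2b$. Comparing martingale parts gives $dt\le50\,d\langle Z\rangle+8b^2d\langle V\rangle$ on this set. The occupation times formula then gives the second bound.

Let $J$ be the buffer rule for $Z$. The process $Z$ rises by $b$ between any two consecutive trading intervals, and $|Z|\le\pi/2$. Hence $b(U(b)-1)\le\int_0^H(1-J)\,dZ+2\pi$, and BDG gives the third bound. ∎

### 4.1 The lower bound

**Lemma 4.** *Let $J^n\in\mathcal J_n$, and let $\kappa_n\ge0$ tend to $1$ in probability. Then*
$$\liminf_{n\to\infty}n\,\mathbb E[\kappa_n\mathcal D(J^n)]\ge G_0.$$

*Proof.* For $\beta>0$ let $\phi(x)=\beta^2-((\beta-x^+)^+)^2$. Then $0\le\phi\le\beta^2$, and
$$d\phi(X)=\phi'(X)\,dX+\beta\,dL-\mathbf 1_{\{0<X<\beta\}}d\langle X\rangle,\qquad\phi'(x)=2(\beta-x)\mathbf 1_{\{0<x<\beta\}}.$$
For any schedule, $\{J=0\}\cap[s,t)$ consists of at most $N_t-N_s+1$ intervals. On each of them $\phi(X)$ increases by at most $\beta^2$. Integrating $1-J$ against $d\phi(X)$ and using (6), we get
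$$\int_s^t(I-J)\,d\langle X\rangle+\beta^2(N_t-N_s+1)\ge\beta(L_t-L_s)+\int_s^t(1-J)\phi'(X)\,dX. \tag{11}$$

Take $J=J^n$ and $\beta=y/n$, and multiply by $n$. The stochastic integral then has quadratic variation at most $4y^2\int_0^H\mathbf 1_{\{0<X<y/n\}}d\langle X\rangle$. It therefore tends to zero in probability.

Define random measures on $(0,H]$ by $d\Pi_n=n(I-J^n)\,d\langle X\rangle$ and $d\chi_n=dN^n/n$. Pass to a subsequence that attains the lower limit in the statement. Along a further subsequence, almost surely, $\kappa_n\to1$ and
$$\liminf\big(\Pi_n(s,t]+y^2\chi_n(s,t]\big)\ge y(L_t-L_s)$$
for all rational $y>0$ and all $s<t$ that are rational multiples of $H$. Since $\chi_n$ has mass at most one, this extends to all real $y\ge0$. Taking $y=\sqrt{c_2/c_1}$ gives, simultaneously for all $c_1,c_2\ge0$,
$$\liminf\big(c_1\Pi_n(s,t]+c_2\chi_n(s,t]\big)\ge\sqrt{c_1c_2}\,(L_t-L_s).$$
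The case $c_1=0$ is trivial.

Let $\Lambda$ be a nonnegative martingale. On each cell of a dyadic partition of $[0,H]$, take for $c_1$ and $c_2$ the infima of $w/\sigma^2$ and of $\Lambda$. Sum over the cells and refine the partition. The paths are càdlàg and $L$ is continuous, so
$$\liminf\Big(n\kappa_n\mathcal D(J^n)+\int\Lambda\,d\chi_n\Big)\ge\int_0^H\frac{\sqrt{w\Lambda}}\sigma\,dL=2\int_0^H\sqrt\Lambda\,dA .$$
The budget holds on every path, so $\mathbb E\int\Lambda\,d\chi_n=\mathbb E\big[\Lambda_H\,\chi_n(0,H]\big]\le\Lambda_0$. Fatou's lemma and (9) complete the proof. ∎

### 4.2 The upper bound

The first ingredient is a form of the downcrossing theorem.

**Lemma 5.** *Let $\beta$ be an adapted step process on a deterministic grid, with values in a compact subset of $(0,\infty)$. For the schedule $J^{\infty,\varepsilon\beta}$ and each $t\le H$, as $\varepsilon\to0$,*
$$\varepsilon N_t\to\int_0^t\frac{dL}{2\beta},\qquad\frac1\varepsilon\,\mathcal D(J^{\infty,\varepsilon\beta})\to2\int_0^Hf^2\beta\,dL\qquad\text{in probability}.$$

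*Proof.* Let $[s,t)$ lie in one cell of the grid, and let $b=\varepsilon\beta_s$. Every component of $\{J=0\}\cap[s,t)$, except possibly the first and the last, takes $X$ from $0$ to $b$. On all components, $X\le b$. Integrate $1-J$ against $dX^+$ and against $d(X^+)^2$. By (6),
$$b(N_t-N_s)=\tfrac12(L_t-L_s)+\int_s^t(1-J)\mathbf 1_{\{X>0\}}dX+O(b),$$
$$b(N_t-N_s)=\frac1b\int_s^t(I-J)\,d\langle X\rangle+\frac2b\int_s^t(1-J)X^+dX+O(b),$$
with absolute constants in $O(b)$. Both martingale terms have quadratic variation at most $4\int_s^t\mathbf 1_{\{0<X\le b\}}d\langle X\rangle$, which tends to zero.

Summing over cells gives the first limit. It also gives $\varepsilon^{-1}\int_0^t(I-J)\,d\langle X\rangle\to\frac12\int_0^t\beta\,dL$ for each $t$. Every sequence $\varepsilon\to0$ therefore has a subsequence along which these measures converge weakly, almost surely. The limit has no atoms, so we may integrate the càdlàg process $w/\sigma^2=4f^2$. ∎

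Convergence in probability is not enough. Running out of intervals can cost an amount of order one, and we need accuracy $o(1/n)$. The next lemma provides a reserve that limits this loss.

**Lemma 6.** *For every $n\ge1$ there is $J\in\mathcal J_n$ with $\|\int_0^H(I-J)\,dt\|_2\le C/n$.*

*Proof.* Let $j^*$ be the largest integer with $4^{j^*}\le n$. For $0\le j\le j^*$, take the first $\lfloor n2^{-j-1}\rfloor$ intervals of the buffer rule for $Z$ with buffer $b_j=4^j/n$. Their union $J$ belongs to $\mathcal J_n$.

Let $F_j=\{U(b_j)>n2^{-j-1}\}$. Lemma 3 with $q=12$ gives $\mathbb P(F_j)\le C2^{-12j}$. Outside $F_j$, the missed time is at most $\mathcal O(b_j)$. Considering the first $j$ for which $F_j$ fails, we get
$$\int_0^H(I-J)\,dt\le\mathcal O(b_0)+\sum_{j=1}^{j^*}\mathcal O(b_j)\mathbf 1_{F_{j-1}}+H\mathbf 1_{F_{j^*}}.$$
By Hölder's inequality and Lemma 3 with $q=4$, the $L^2$ norm of the right side is at most
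$$\frac Cn\sum_{j\ge0}4^j2^{-3j}+C2^{-6j^*}\le\frac Cn.\qquad∎$$

**Lemma 7.** *For $0<\varepsilon<1$ and all large $n$, there are schedules $J^n$ with at most $(1+3\varepsilon)n$ intervals such that*
$$\|n\mathcal D(J^n)\|_2\le C/\varepsilon,\qquad\limsup_{n\to\infty}n\,\mathbb E\mathcal D(J^n)\le G_0+C\varepsilon .$$

*Proof.* Let $r$ be given by (10). Put $\mu=rf$ and $\Theta=\int_0^Hf^2\mu^{-1}dL$, with the integrand taken as zero where $f=0$. Then $\int_0^H\mu\,dL\le1$ and $\mathbb E\Theta=G_0$.

There is a step process $\mu'$ as in Lemma 5 such that, with probability at least $1-\varepsilon^4$,
$$\int_0^H\mu'\,dL\le1+\varepsilon,\qquad\int_0^H\frac{f^2}{\mu'}\,dL\le\Theta+\varepsilon .$$
To obtain it, first truncate $\mu$ to $[1/m,m]$. This increases each of $\mu$ and $1/\mu$ by at most $1/m$. Then approximate the truncated process by adapted step processes with the same range, almost everywhere for the finite measure $e^{-L}dL\otimes d\mathbb P$. This is possible because $L$ is continuous. Both integrals converge almost surely, by dominated convergence.

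Let $J'$ consist of the first $\lfloor(1+2\varepsilon)n\rfloor$ intervals of the buffer rule with $b=1/(2n\mu')$. Let $J''$ be the schedule of Lemma 6 with $\lfloor\varepsilon n\rfloor$ intervals. Put $J^n=J'\vee J''$.

Since $\mathcal D(J^n)\le\mathcal D(J'')$, the $L^2$ bound holds. By Lemma 5, for large $n$ there is an event of probability at least $1-2\varepsilon^4$ on which $J'$ is not cut off and $n\mathcal D(J')\le\Theta+2\varepsilon$. The Cauchy–Schwarz inequality on its complement gives
$$n\,\mathbb E\mathcal D(J^n)\le G_0+2\varepsilon+(C/\varepsilon)\sqrt{2\varepsilon^4}.\qquad∎$$

*Proof of Proposition 4.1.* For the schedules of Lemma 7, Lemma 2 gives $\kappa(J^n)\to1$ in $L^2$. The $L^2$ bound of Lemma 7 then yields $\limsup n(Y_0^{J^n}-v)\le G_0+C\varepsilon$. Since $v_n$ is nonincreasing,
$$\limsup_{n\to\infty}n(v_n-v)\le(1+3\varepsilon)(G_0+C\varepsilon).$$
Let $\varepsilon\to0$.

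Conversely, choose $J^n\in\mathcal J_n$ with $Y^{J^n}_0\le v_n+n^{-2}$. By the upper bound and Lemma 2, $\mathbb E\mathcal D(J^n)\to0$, and hence $\kappa(J^n)\to1$ in probability. Lemma 4 gives $\liminf n(v_n-v)\ge G_0$.

In (B) and (SV), positivity follows from $G_0\ge\mathbb EA_H^2$ and Lemma 10 below. ∎

**Remark 1.** The buffer that the proof approximates is
$$b_t=\frac1{2n\mu_t}=\frac{\sigma_t}{nR_t}\sqrt{\frac{G_t}{w_t}}.$$
Here $R_t$ is the unspent fraction of the budget in the limit problem (9). The buffer is thus inversely proportional to the remaining budget. Optimality is proved for the step approximations with a reserve, not for this formula used directly.

**Remark 2.** Let $X$ be a standard Brownian motion started at zero, and take $w=1$, so that $A=L/2$. Put $G_t=\mathbb E[\int_t^H\sqrt{\pi(H-s)/8}\,dL_s|\mathcal F_t]$. On $\{X_t=0\}$,
$$G_t=\int_t^H\sqrt{\frac{\pi(H-s)}8}\,\frac{ds}{\sqrt{2\pi(s-t)}}=\frac{\pi(H-t)}8 .$$
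So $G$ is a positive solution of (8). By Lemmas 4 and 7, the best schedule with $n$ intervals misses on average $(\pi H/8+o(1))/n$ of the time that Brownian motion spends above zero.

## 5 Analysis of Constant Buffers

For $\lambda\in[0,\infty]$ put $I^\lambda=I\mathbf 1_{\{L\le2\lambda\}}$. Let $v^\lambda$ be the initial value of (2) on $[0,H]$ with data $(I^\lambda,\ I^\lambda_H\xi-(1-I_H^\lambda)K)$. Note that $v^\infty=v$.

**Proposition 5.1.** *Suppose Assumptions 1 and 2 hold. If $b\to0$, $n\to\infty$ and $nb\to\lambda\in[0,\infty]$, then*
$$u_{n,b}\to v^\lambda,\qquad v_{n,b}\to Y_0^{I^\lambda}.$$
*In particular, both tend to $v$ if $nb\to\infty$. In models (B) and (SV), for every $\lambda<\infty$:*

1. *$Y_0^{I^\lambda}>v$.*
2. *There is $K_0>0$, depending on $\lambda$ and the other data, such that $v^\lambda<v$ for $0\le K<K_0$.*

Put $\gamma=\frac12\,\mathbb E\int_0^Hw\,\sigma^{-2}dL$.

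**Proposition 5.2.** *Suppose Assumption 1 holds. In model (B), $0<\gamma<\infty$ and*
$$\inf_{b>0}v_{n,b}-v\ \sim\ \gamma\sigma\sqrt{\frac H2}\ \frac{\sqrt{\log n}}n .$$
*In model (SV) there is $C$ such that, for all large $n$,*
$$\frac{\log n}{Cn}\le\inf_{b>0}v_{n,b}-v\le\frac{C\log n}n .$$

The proofs use four lemmas, each of which assumes (B) or (SV).

**Lemma 8.** *There are $c_0,C_0>0$ such that, for each $t\le H$, $Y_t\ge c_0$ almost surely on $\{X_t\ge C_0(1+\sigma_t)\}$.*

*Proof.* Let $Y'$ solve (2) on $[0,T]$ with data $(I,1)$. Comparison with $y'=\overline a\,y^p$ gives $Y'\ge2c_0$, where $2c_0=(1+(p-1)\overline aT)^{-1/(p-1)}$. By (3),
$$Y_t\ge Y^{(1)}_t\ge2c_0-C\,\mathbb P(\boldsymbol S^c|\mathcal F_t).$$
On $\{X_t>0\}$, Doob's inequality bounds the last probability by $X_t^{-2}\,\mathbb E[\int_t^T\sigma^2ds|\mathcal F_t]\le C(1+\sigma_t^2)/X_t^2$. ∎

For $0<H'<H$ define the event
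$$E(x,H')=\{L_{H'}\ge x\}\cap\Big\{X_t\ge C_0(1+\sigma_t)\text{ for all }t\in\big[\tfrac{H'+H}2,H\big]\Big\}.$$
On this event the price first oscillates around $\ell$ and then rises to a region where trading is valuable.

**Lemma 9.** *In (B), as $x\to\infty$,*
$$\mathbb P(L_H\ge x)\le e^{-x^2/(2\sigma^2H)},\qquad\mathbb P(E(x,H'))\ge e^{-(1+o(1))x^2/(2\sigma^2H')}.$$
*In (SV), for large $x$,*
$$\mathbb P(L_H\ge x)\le e^{-x/C},\qquad\mathbb P(E(x,H/2))\ge e^{-Cx}.$$

*Proof.* In (B), $\mathbb P(L_t\ge x)=\mathbb P(\sigma|W_t|\ge x+|X_0|)$. When $L$ reaches $x$, the process $X$ is at zero. If this happens by time $H'$, the strong Markov property bounds the conditional probability of the second part of $E(x,H')$ from below, independently of $x$. Both estimates follow.

In (SV), the process
$$\exp\Big(\frac\alpha{c^2}\nu_t+\frac{\alpha^2}{2c^2}\langle X\rangle_t-\frac{\alpha^2\theta}{c^2}t\Big)$$
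is a nonnegative local martingale. So $\langle X\rangle_H$ has an exponential moment. Writing $X$ as a time-changed Brownian motion gives $\mathbb P(L_H\ge x)\le\mathbb P(\langle X\rangle_H\ge x)+e^{-x/2}$, which proves the upper bound.

For the lower bound, put $e_t=-\mathrm{sgn}(X_t)$ for $t\le H/2$ and $e_t=1$ afterwards. For large $m$, let $\mathbb Q_m$ be the Girsanov measure under which
$$B=W-m\int_0^\cdot e\,ds,\qquad B^{(2)}_t=W^{(2)}_t-mt$$
are Brownian motions on $[0,H]$ with correlation $\rho$. It exists because $|\rho|<1$, and $\mathbb E(d\mathbb Q_m/d\mathbb P)^2\le e^{Cm^2}$. With $k_0=\alpha\theta/2-c^2/8>0$,
$$d\sigma=\Big(\frac{k_0}\sigma-\frac\alpha2\sigma+\frac{cm}2\Big)dt+\frac c2\,dB^{(2)}.$$

Let $\sigma^0$ solve the same equation from $\sigma_0$ without the term $k_0/\sigma$, and put $\varphi(t)=\frac c\alpha(1-e^{-\alpha t/2})$. The law of $\sigma^0-m\varphi$ under $\mathbb Q_m$ does not depend on $m$. The difference $\Delta=\sigma-\sigma^0$ satisfies $\Delta'=k_0/\sigma-\alpha\Delta/2$, so it is nonnegative. Whenever $\Delta\ge1+\sup(\sigma^0)^-$, we have $\sigma\ge1$ and $\Delta'\le k_0$. Hence
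$$0\le\Delta\le1+\sup(\sigma^0)^-+k_0H .$$
It follows that $\sigma/m\to\varphi$ uniformly in $\mathbb Q_m$-probability.

On $[0,H/2]$, Tanaka's formula reads
$$|X_t|=|X_0|-m\int_0^t\sigma\,ds+\int_0^t\mathrm{sgn}(X)\sigma\,dB+L_t .$$
After division by $m^2$, the sum of the first three terms on the right converges uniformly to $-\int_0^t\varphi$. By continuity of the Skorokhod reflection map,
$$\frac{X_{H/2}}{m^2}\to0,\qquad\frac{L_{H/2}}{m^2}\to2c_1,\qquad\text{where }2c_1=\int_0^{H/2}\varphi .$$
On $[H/2,H]$ we then have $X_t/m^2\to\int_{H/2}^t\varphi$ uniformly, while $\sigma$ is of order $m$. Therefore $\mathbb Q_m(E(c_1m^2,H/2))\to1$. The Cauchy–Schwarz inequality $\mathbb P(E)\ge\mathbb Q_m(E)^2e^{-Cm^2}$ finishes the proof. ∎

**Lemma 10.** *$\mathbb P(A_H>0)>0$. Consequently $\gamma>0$.*

*Proof.* Suppose $A_H=0$ a.s. Let $\tau\le H$ be a stopping time with $X_\tau=0$ on $\{\tau<H\}$. On this event $L$ increases immediately after $\tau$, so right continuity of $Y$ gives $Y_\tau=0$.

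Suppose first that $K=0$. Then $\xi\ge0$, and comparing $Y$ with the zero solution in (3) gives, for any stopping time $\tau\le H$,
$$Y_\tau\ge C^{-1}\,\mathbb E[\xi|\mathcal F_\tau]. \tag{12}$$
Take for $\tau$ the first zero of $X$, capped at $H$. For large $x$, the event $E(x,H/2)$ has positive probability. On it, $\tau<H$ and $\xi\ge c_0$ by Lemma 8. This contradicts (12).

Now suppose that $K>0$. Solutions of (2) are submartingales, so (4) at time $H+\delta/2$ gives
$$Y_\tau\le\mathbb E[\xi|\mathcal F_\tau]\le-K+C\,\mathbb P\big(X\ge0\text{ on }[H,H+\delta/2]\,\big|\,\mathcal F_\tau\big). \tag{13}$$
Take for $\tau$ the first zero of $X$ after $H-\varepsilon$, capped at $H$. The event $F=\{\tau<H,\ \sigma_\tau\in[\sigma_0/2,2\sigma_0]\}$ has positive probability. This is clear in (B). In (SV), $\sigma$ stays in that range with positive probability, and given $W^{(2)}$ the increments of $X$ are independent nondegenerate Gaussians.

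On $F$, the probability in (13) is at most the probability that the price process restarted from $(0,\sigma_\tau)$ is nonnegative on $[\varepsilon,\delta/2]$. This tends to zero with $\varepsilon$, uniformly over the range of $\sigma_\tau$. Indeed, for small $\varepsilon_0$ the restarted volatility stays in $[\sigma_0/4,4\sigma_0]$ up to time $\varepsilon_0$ with probability uniformly close to one. The time-changed Brownian motion would then have to be nonnegative on $[16\sigma_0^2\varepsilon,\sigma_0^2\varepsilon_0/16]$, and the probability of this vanishes as $\varepsilon\to0$.

So $Y_\tau\le-K/2$ on $F$ for small $\varepsilon$, a contradiction. ∎

**Lemma 11.** *The function $b\mapsto v_{\infty,b}$ is nondecreasing, and $b/C\le v_{\infty,b}-v\le Cb$ for small $b$. In (B), $v_{\infty,b}-v\sim\gamma b$ as $b\to0$.*

*Proof.* A larger buffer gives a smaller schedule, so monotonicity follows from (3). Moreover $\mathcal D(J^{\infty,b})\le C\int_0^H\mathbf 1_{\{0\le X\le b\}}dt$.

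In (B), Lemma 3 shows that $\mathcal D(J^{\infty,b})/b$ is bounded in $L^2$. Lemmas 2 and 5 then give the asymptotic formula, with $\gamma<\infty$.

In (SV), Lemma 5 and Fatou's lemma give $\liminf\mathbb E\mathcal D(J^{\infty,b})/b\ge\gamma>0$. For the upper bound, (1) and $\log y\le y-1$ give $\mathbb E\,\Xi_t\le Ct$. Given $W^{(2)}$, the variable $X_t$ is Gaussian with variance $(1-\rho^2)\langle X\rangle_t\ge(1-\rho^2)t^2/\Xi_t$. Hence
$$\mathbb P(0\le X_t\le b)\le Cb\,t^{-1}\,\mathbb E\sqrt{\Xi_t}\le Cb/\sqrt t.$$
Integrate in $t$ and apply Lemma 2. ∎

*Proof of Proposition 5.1.* Let $N$ count the intervals of $J^{\infty,b}$, and fix $t\le H$. On $\{X_t\ge b\}$ we have $J^{n,b}_t=\mathbf 1_{\{N_t\le n\}}$. By Lemma 5, $bN_t\to L_t/2$. So $J^{n,b}_t\to I^\lambda_t$ in probability on $\{X_t>0,\ L_t\ne2\lambda\}$.

Consider the event $\{X_t>0,\ L_t=2\lambda\}$. For $0<\lambda<\infty$ it is null, by time change, because Brownian inverse local time has no fixed jump. For $\lambda=0$, on this event $X$ has not yet reached zero, and $J_t^{n,b}=I^0_t=1$.

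Both schedules vanish on $\{X<0\}$, the zero set of $X$ is Lebesgue-null, and both terminal values equal $-K$ on $\{X_H\le0\}$. The two limits now follow from (3) and bounded convergence.

Assume (B) or (SV), and take $x>2\lambda$ large. By Lemmas 8 and 9, $\mathcal D(I^\lambda)>0$ on the event $E(x,H/2)$, which has positive probability. Lemma 2 gives assertion 1.

For assertion 2, first let $K=0$ and put $\tau=\inf\{t:L_t>2\lambda\}\wedge H$. The equations defining $v$ and $v^\lambda$ have the same driver up to $\tau$. At $\tau$, their solutions agree on $\{\tau=H\}$, and the second one vanishes on $\{\tau<H\}$. By (3) and (12),
$$v-v^\lambda\ge C^{-1}\,\mathbb E[\xi;\ \tau<H]\ge C^{-1}c_0\,\mathbb P(E(x,H/2))>0 .$$
By (3) and the bound on $\Gamma'_s/\Gamma'_t$, passing from $K=0$ to a small $K$ changes $Y^{(m)}_H$ by at most $CK$, uniformly in $m$. It therefore changes $\xi$, $v$ and $v^\lambda$ by at most $CK$, and the strict inequality persists. ∎

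*Proof of Proposition 5.2.* Write $X$ as a time-changed Brownian motion, and run the buffer rule for this Brownian motion on an infinite horizon. The local times gained between consecutive starts are independent exponential variables with mean $2b$. The local time $\Sigma$ at the $(n+1)$th start is a sum of $n$ or $n+1$ such variables. For fixed $0<\varepsilon<1$, Chernoff's bound shows that
$$\varrho_n=\mathbb P\big(|\Sigma-2nb|\ge2\varepsilon nb\big)$$
decays exponentially in $n$. It does not depend on $b$.

We have $\{L_t>\Sigma\}\subset\{N_t>n\}\subset\{L_t\ge\Sigma\}$. The schedules $J^{n,b}$ and $J^{\infty,b}$ agree on $\{N_H\le n\}$, so (3) gives
$$v_{\infty,b}\le v_{n,b}\le v_{\infty,b}+C\,\mathbb P\big(L_H\ge2(1-\varepsilon)nb\big)+C\varrho_n. \tag{14}$$
On $\{N_{H'}>n\}$, the schedule $J^{n,b}$ vanishes after $H'$. Lemmas 2 and 8 therefore give
$$v_{n,b}-v\ge\frac{H-H'}C\Big(\mathbb P\big(E(2(1+\varepsilon)nb,H')\big)-\varrho_n\Big). \tag{15}$$

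*Model (B).* Put $b_n=\sigma\sqrt{(H/2)\log n}\,/n$. By Lemma 9, $\mathbb P(L_H\ge2nb_n)\le1/n$. With $b=b_n/(1-\varepsilon)$, (14) and Lemma 11 give
$$v_{n,b}-v\le\frac{\gamma+o(1)}{1-\varepsilon}\,b_n .$$
For all $b\ge b_n/(1+\varepsilon)^2$, the first inequality of (14) and Lemma 11 give
$$v_{n,b}-v\ge\frac{\gamma+o(1)}{(1+\varepsilon)^2}\,b_n .$$
For all smaller $b$, use (15) with $H'=H/(1+\varepsilon)$. The event there contains $E(2nb_n/(1+\varepsilon),H')$. By Lemma 9 its probability is at least $n^{-1/(1+\varepsilon)+o(1)}$, which is much larger than $b_n$. Letting $\varepsilon\to0$ proves the first assertion.

*Model (SV).* Take $\varepsilon=1/2$ and $H'=H/2$. For $b=C_1(\log n)/n$ with $C_1$ large, (14) and Lemmas 9 and 11 give the upper bound.

Choose $c_2>0$ so small that $\mathbb P(E(3c_2\log n,H/2))\ge n^{-1/2}$ for large $n$. If $b\le c_2(\log n)/n$, then (15) gives $v_{n,b}-v\ge n^{-1/2}/C$. For all larger $b$, (14) and Lemma 11 give $v_{n,b}-v\ge(\log n)/(Cn)$. ∎

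## 6 Conclusion

Under Assumptions 1 and 2, limiting the minimum price strategy of [1] to $n$ trading intervals costs $(G_0+o(1))|Q_0|^{\widehat p}/n$. In the Brownian and Heston models $G_0>0$, so no method improves on the rate $1/n$.

A constant buffer misses this rate because it must be wide enough to survive local times whose probability is about $1/n$. The loss therefore reflects the tail of the local time. This tail is Gaussian under constant volatility and exponential in the Heston model.

Two points are not settled here. For constant buffers in the Heston model we have found the order but not the constant. For the values $u_{n,b}$, we have shown that a finite limit of $nb$ prevents convergence to $v$ only when the permanent impact is small. For $v_{n,b}$ this holds for every $K$ allowed by Assumption 1.
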